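# Minimax-optimal inference of causal graphs from one time series without faithfulness, stationarity or mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas, Sripada and Mukherjee proved that their CITS algorithm consistently recovers the causal graph of a Markovian structural causal model. Their theorem has no rate. It assumes a fixed number of series, stationarity and faithfulness, its tests are justified under mixing conditions, and its threshold depends on the unknown distribution. We determine the trajectory length that the problem requires. Suppose that each of $p$ series has at most $d$ parents, and that its transition density is positive and $\beta$-Hölder on one interval. We give an algorithm, Ancestral Reweighting in Time Series (ARTS), that recovers the graph with probability $1-\alpha$ from

$$n\asymp \frac{\log(p/\alpha)}{\Delta^{2}}+\frac{\sqrt{\log(p/\alpha)}}{\Delta^{\,2+(d+1)/(2\beta)}}$$

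observations, where $\Delta$ is the smallest edge weight, provided the series spend enough time in that interval. This holds for every $\beta>0$ and every $d$, without faithfulness, stationarity or mixing. A matching lower bound holds even for stationary, faithful, 1-dependent processes. For fixed $p$ we also obtain almost sure recovery when the order, the smoothness and the edge weights are all unknown.

## 1 Introduction

Many scientific questions concern which components of a time series drive which others. In neural connectomics, for example, hundreds of neurons are recorded at once, and a directed graph among them must be inferred from a single recording. It is then important to know how long the recording must be, and how that length grows with the number of neurons.

Classical Granger causality addresses such questions within linear autoregressions [3]. Structural causal models (SCMs) allow general mechanisms. For Markovian SCMs without concurrent effects, Biswas, Sripada and Mukherjee [1] introduced the Causal Inference in Time Series (CITS) algorithm. It deletes an edge when some conditioning set brings an estimated measure of conditional dependence below a threshold $\gamma$. Their main theorem states that, for a fixed stationary and faithful process, the output is correct with probability tending to one. The proof takes $\gamma$ to be half the smallest nonzero conditional dependence of that process.

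In this paper we replace that limit statement by a finite-sample bound. The bound is optimal, up to constants, jointly in the trajectory length, the number of series and the error probability. With probability $1-\alpha$, ARTS estimates all edge weights simultaneously to within a constant multiple of

$$r(n,\ell)=\max\left\{\sqrt{\frac{\ell}{n}},\ \Big(\frac{\sqrt{\ell}}{n}\Big)^{\frac{2\beta}{4\beta+d+1}}\right\},\qquad \ell=\log\frac p\alpha . \tag{1}$$

Thresholding at this level produces no false edge and finds every edge whose weight exceeds twice the threshold, however weak the other edges are. In place of faithfulness, stationarity, mixing and a distribution-dependent threshold, we assume bounded in-degree and local regularity of the mechanisms.

The main difficulty is that $r$ is a testing rate, which is in general faster than the rate at which the mechanisms can be estimated. The joint law of the candidate parents is also unknown and may drift over time. The SCM resolves this, because that law is itself a product of low-dimensional mechanisms. Dividing by crude estimates of them imitates an intervention, and the error that remains is of second order.

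## 2 Results

### 2.1 Time series structural causal model

Let $\mathbf X_t=(X_{1,t},\dots,X_{p,t})\in\mathbb R^p$, $t\ge1$, satisfy

$$X_{v,t}=F_v\big((X_{u,t-j})_{(u,j)\in \mathrm{pa}(v)},\ \epsilon_{v,t}\big),\qquad t>\tau, \tag{2}$$

where $\mathrm{pa}(v)\subseteq\{1,\dots,p\}\times\{1,\dots,\tau\}$. The noise variables are jointly independent, and the law of $\epsilon_{v,t}$ does not depend on $t$. They are also independent of $(\mathbf X_1,\dots,\mathbf X_\tau)$, whose law is arbitrary.

A *candidate edge* is a pair $e=(a,v)$ with $a=(u,j)$ and $1\le j\le\tau$. It stands for $X_{u,t-j}\to X_{v,t}$. The graph $G$ consists of the candidates with $a\in\mathrm{pa}(v)$. As in [1], the rolled graph $G_R$ has an edge $u\to v$ when $(u,j)\in\mathrm{pa}(v)$ for some $j$.

Regularity is needed on only one compact interval, which we rescale to $I=[0,1]$. All $L^q$ norms and inner products refer to Lebesgue measure on a unit cube. The $\beta$-Hölder norm of a function is the maximum of the sup norms of its partial derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of the highest order. Distances in the cube are taken in the maximum norm.

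**Definition 2.1.** Let $d,\tau\ge1$, $\beta>0$ and $B\ge2$. The class $\mathcal M_p(d,\tau,\beta,B)$ consists of the models (2) in which, for every $v$:

1. $|\mathrm{pa}(v)|\le d$.
2. For $x\in I^{\mathrm{pa}(v)}$, the restriction to $I$ of the law of $F_v(x,\epsilon_{v,t})$ has a density $f_v(\cdot\mid x)$.
3. On $I\times I^{\mathrm{pa}(v)}$, the function $f_v$ is at least $1/B$ and has $\beta$-Hölder norm at most $B$.

Nothing is assumed about the mass outside $I$, or about a mechanism when one of its parents lies outside $I$. Out-degrees are unrestricted. Throughout, $D=d+1$, and $c,C$ denote positive constants that depend only on $(d,\tau,\beta,B)$.

**Definition 2.2.** Let $E_a$ denote integration of the coordinate $x_a$ over $I$. The *weight* of $e=(a,v)$ is $\Delta_e=\|f_v-E_af_v\|_2$ if $e\in G$, and $\Delta_e=0$ otherwise.

Thus $\Delta_e\in[0,B]$, and $\Delta_e>0$ exactly when $f_v$ depends on $x_a$. Weights are unaffected by cancellation between paths. For example, take standard Gaussian noise and

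$$X_{1,t}=\epsilon_{1,t},\qquad X_{2,t}=X_{1,t-1}+\epsilon_{2,t},\qquad X_{3,t}=X_{2,t-1}-X_{1,t-2}+\epsilon_{3,t}.$$

All three edges have positive weight. Yet $X_{3,t}$ is independent of $X_{1,t-2}$, so CITS deletes a true edge even with a perfect test.

### 2.2 Model properties that allow reweighting

Cut the trajectory into consecutive windows of length $T=3\tau+1$. In a window ending at time $t$, the *node* $(u,j)$ with $0\le j\le3\tau$ stands for $X_{u,t-j}$, and $j$ is its *depth*. The parents of $w=(u,j)$ are the pairs $(u',j+j')$ with $(u',j')\in\mathrm{pa}(u)$. We write $f_w$ for $f_u$, viewed as a function of the coordinates of $w$ and its parents.

Put

$$k_0=1,\qquad s_j=d(k_0+\dots+k_{j-1}),\qquad k_j=2s_j+1,\qquad M=k_0+\dots+k_{3\tau}.$$

A *frame* for $e=(a,v)$ is a set $U$ of nodes that contains $o=(v,0)$ and $a$, and has at most $k_j$ nodes of each depth $j$. There are at most $M(p+1)^M$ pairs $(e,U)$. We divide a frame into four parts:

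- the node $o$, with value $y$;
- the set $U_x$ of nodes of depths $1,\dots,\tau$, with values $x$;
- the set $U_z$ of nodes of depths $\tau+1,\dots,2\tau$, with values $z$;
- the *base*, formed by the nodes of depth greater than $2\tau$.

A window is *usable* for $U$ if all its base values lie in $I$. The frame is *closed* if it contains all parents of its non-base nodes. A cube with no coordinates is a single point of mass one.

**Lemma 2.1.** *Let $U$ be closed. Let $R\subseteq U$ be a set of non-base nodes that contains all non-base parents of its members. Suppose that the $i$-th usable window exists, and condition on the history up to and including its first $\tau$ time points. Then the law of the values of $R$, restricted to $I^R$, has density $\prod_{w\in R}f_w$, with the base values substituted. This density lies in $[B^{-M},B^M]$.*

*Proof.* Whether a given window is the $i$-th usable one is decided by that history, so we may fix the window. Generate the nodes of $R$ in order of decreasing depth. If those already generated lie in $I$, then all parents of the next node $w$ lie in $I$. Its noise is independent of the history and of the nodes already generated. Hence its conditional density on $I$ is $f_w$. ∎

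For a closed frame, given $z\in I^{U_z}$, the pair $(y,x)$ therefore has density $f_o(y\mid x)\,q(x,z)$ on its cube, where

$$q=\prod_{w\in U_x}f_w .$$

Weighting by $1/q$ makes $x$ uniform, whatever the earlier history.

### 2.3 Inference from data: the ARTS algorithm

#### 2.3.1 Oracle version: with an oracle for closed frames

Suppose that an oracle supplies a number $h(U)$ for every frame $U$ for $e$. The number is accurate when $U$ is closed and arbitrary otherwise, and we are not told which frames are closed.

Write a frame as $(U_0,\dots,U_{3\tau})$, where $U_j\subseteq\{1,\dots,p\}$ lists the series present at depth $j$. For $a=(u_0,j_0)$, let $a_j=\{u_0\}$ if $j=j_0$, and $a_j=\emptyset$ otherwise.

**Algorithm 1 (ARTS-Oracle).** Set $\mathrm{val}(U_0,\dots,U_{3\tau})=h(U)$. For $j=3\tau,\dots,1$, set

$$\mathrm{val}(U_0,\dots,U_{j-1})=\min_{|S|\le s_j}\ \max_{|S'|\le s_j}\ \mathrm{val}(U_0,\dots,U_{j-1},\,S\cup S'\cup a_j),$$

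where $S,S'\subseteq\{1,\dots,p\}$. Output $\mathrm{val}(\{v\})$.

**Theorem 2.1.** *If $|h(U)-\Delta_e|\le\eta$ for every closed frame $U$ for $e$, then the output of Algorithm 1 is within $\eta$ of $\Delta_e$.*

*Proof.* Call a sequence $(U_0,\dots,U_j)$ in the recursion *closed so far* if it contains every parent of depth at most $j$ of its non-base nodes. We show by downward induction on $j$ that such a sequence has value within $\eta$ of $\Delta_e$. For $j=3\tau$ this is the hypothesis.

Let $(U_0,\dots,U_{j-1})$ be closed so far, and let $S^\circ$ list the parents at depth $j$ of its non-base nodes. Then $|S^\circ|\le s_j$. Every extension with $U_j\supseteq S^\circ$ is closed so far, because the parents of the new nodes are deeper than $j$. Choosing $S=S^\circ$ shows that the value is at most $\Delta_e+\eta$. Answering any $S$ with $S'=S^\circ$ shows that it is at least $\Delta_e-\eta$. Finally, $(\{v\})$ is closed so far. ∎

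#### 2.3.2 Sample version: without an oracle

The inputs are $(d,\tau,\beta,B)$, a level $\alpha\in(0,1/4]$ and a block size $N\ge1$. Let $\nu_N$ be the first time by which every frame has $3N$ complete usable windows. The algorithm reads the data up to time $\nu_N$. If the process takes values in $I^p$, then $\nu_N=3NT$. Put

$$L=\log\frac{M(M+12)(p+1)^M}{\alpha},\qquad \delta=r(N,L),\qquad m=\lceil\delta^{-1/\beta}\rceil .$$

Let $P$ be the orthogonal projection of $L^2(I)$ onto the piecewise polynomials of degree less than $\beta$ on $m$ equal cells. Subscripts indicate the coordinate on which an operator acts. For a frame $U$ for $e=(a,v)$, define on functions of $(y,x)$

$$\Pi=\sum_{S\subseteq U_x:\ a\in S,\ |S|\le d}\ P_y\prod_{w\in S}(P_w-E_w)\prod_{w\in U_x\setminus S}E_w . \tag{3}$$

The summands are mutually orthogonal projections, so $\Pi$ is an orthogonal projection. Let $\pi_{y,x}$ be its kernel, so that $\langle\pi_{y,x},g\rangle=(\Pi g)(y,x)$. The kernel of $P$ is bounded by $Cm$ and vanishes unless its two arguments share a cell. Taking tensor products gives

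$$\|\Pi g\|_\infty\le C\|g\|_\infty,\qquad \|\pi_{y,x}\|_2^2\le Cm^{D}. \tag{4}$$

Fix a constant $C_0\ge1$ such that $\|\Pi g\|_\infty\le C_0$ whenever $\|g\|_\infty\le B^{2M+2}$. Put $A=C_0N\delta^2/L$, and note that $A\ge C_0$. Write $[s]_A=\max(-A,\min(s,A))$.

**Algorithm 2 (ARTS-Sample).** If $\delta>1$, set $h(U)=0$ for all frames and go to step 4. Otherwise perform steps 1–3 for every pair $(e,U)$. Number the first $3N$ usable windows by $i$, and split them into consecutive blocks $J_0,J_1,J_2$ of size $N$.

1. *Pilot estimates.* For $w\in U_x\cup\{o\}$ of depth $j$, let $R_w$ be the set of nodes of $U$ with depth in $(j,2\tau]$. Consider the functions on $I\times I^{R_w}$ that satisfy condition 3 of Definition 2.1 and depend on at most $d$ coordinates of $R_w$, all of depth at most $j+\tau$. Let $\mathcal G_w$ be a smallest subset of them that is a $\sqrt\delta$-net in the sup norm. Let $(\zeta_i,\omega_i)$ be the values of $(w,R_w)$ in window $i$. For $g,g'\in\mathcal G_w$, put $\varphi=(g'-g)^3$ and
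$$\Gamma(g,g')=\sum_{i\in J_0:\ \omega_i\in I^{R_w}}\Big[\mathbf 1\{\zeta_i\in I\}\,\varphi(\zeta_i,\omega_i)-\int_I\Big(\varphi\,\frac{g+g'}2\Big)(\zeta,\omega_i)\,d\zeta\Big].$$
Let $\hat f_w$ minimize $\max_{g'}\Gamma(g,g')$ over $g\in\mathcal G_w$. Put $\hat q=\prod_{w\in U_x}\hat f_w$. Note that $\hat f_o$ depends only on $(y,x)$.

2. *Reweighted correction.* If $(x_i,z_i)$ lies in its cube, put
$$V_i=\frac1{\hat q(x_i,z_i)}\Big[\mathbf 1\{y_i\in I\}\,\pi_{y_i,x_i}-\int_I\pi_{y,x_i}\,\hat f_o(y\mid x_i)\,dy\Big].$$
Otherwise put $V_i=0$. With $\chi_i=\mathbf 1\{z_i\in I^{U_z}\}$ and $N_b=\sum_{i\in J_b}\chi_i$, set
$$\hat\theta_b=\Pi\hat f_o+\frac1{N_b\vee1}\sum_{i\in J_b}V_i,\qquad b=1,2 .$$

3. *Clipped product.* Put $Q=\langle[\hat\theta_1]_{2A},\hat\theta_2\rangle$ and $h(U)=\min\{B,\sqrt{Q\vee0}\}$.

4. *Output.* Apply Algorithm 1 to each candidate $e$ to obtain $\hat\Delta_e$. With $C_*$ as in Theorem 4.1, output $\hat G=\{e:\hat\Delta_e>C_*r(N,\ell)\}$ and its rolled graph $\hat G_R$.

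## 3 Discussion

Theorems 4.1 and 4.2 below determine the trajectory length needed for exact recovery. They show that, on the class of Definition 2.1, adding the stationarity, faithfulness and mixing assumptions of [1] does not improve the order of that length. For a fixed minimal weight, the number of series may be exponential in the length.

Two facts explain why ARTS attains the optimal rate. First, the pilot estimates have $L^4$ error of order $\sqrt\delta$. The error left by step 2 is a product of two pilot errors, so its $L^2$ norm is of order $\delta$. This is the required accuracy, and no relation between $\beta$ and $d$ is needed to reach it. Second, clipping gives the quadratic statistic the correct tails at every confidence level. Taking a median over $L$ batches would instead multiply the nonparametric term of the sample size by $L$, where $\sqrt L$ is optimal.

Our hypotheses do not include every process covered by [1], since we require smooth positive densities on an interval. Some regularity is unavoidable for a uniform guarantee: without smoothness, no trajectory length suffices (see the end of Appendix A.4).

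The result concerns statistical cost. The number of frames is polynomial in $p$, but its degree and our constants grow rapidly with $d$ and $\tau$, and the nets in step 1 are exponentially large. The sharp rate uses knowledge of $(d,\tau,\beta,B)$, while Corollary 4.2 gives consistency without that knowledge. We do not treat concurrent effects or hidden variables.

## 4 Methods

### 4.1 Guarantees for graph recovery – Review

Constraint-based methods for time series, such as PCMCI [4] and CITS, inherit their guarantees from conditional independence tests. A later version of CITS [2] allows concurrent effects, and its guarantee remains asymptotic and assumes stationarity and faithfulness. Shi and Shah [7] give an asymptotically valid test for possibly nonstationary series, under weak dependence and a condition on the product of two regression errors. Zhou and Raskutti [8] bound the estimation error in high-dimensional additive autoregressions under mixing. Without restrictions on the distribution, conditional independence testing is subject to the impossibility results of Shah and Peters [5] and Sutherland [6].

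For independent observations, Neykov, Balakrishnan and Wasserman [9] derive minimax rates for a single test with low-dimensional conditioning. Jamshidi, Ganassali and Kiyavash [10] give a sample bound for the PC algorithm with sufficiently smooth densities. Gao, Wang and Aragam [11] study optimal learning of poly-forests under strong faithfulness. Their bound multiplies the cost of one test by $\log p$, and their class and measure of signal differ from ours.

The closest rate is due to Comminges and Dalalyan [12]. For selecting $s$ of $p$ variables in Gaussian white noise, they obtain the squared separation rate

$$\Big(\frac{\log(p/s)}{n^2}\Big)^{2\beta/(4\beta+s)}\vee\frac{s\log(p/s)}n .$$

Our $\Delta_e^2$ is their measure of relevance, applied to a transition density, and (1) has the same form with $s=d+1$. In white noise there is no design to learn and no serial dependence. Our contribution is to attain this rate from one trajectory of an unknown nonlinear system.

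Several ingredients have precedents. Step 1 is an estimator built from pairwise tests, of the kind Baraud [13] develops for $L^q$ losses. Step 2 is augmented inverse probability weighting [14]. Sample splitting for quadratic functionals is classical [15], and Gupta and Price [16] use the Huber function in uniformity testing. Replacing mixing by martingale arguments follows work on linear systems [17]. The lower bound uses Ingster's mixture method [18], and [11] also modifies hard instances to make them faithful.

### 4.2 Mathematical guarantee of the ARTS algorithm

Recall that $\ell=\log(p/\alpha)$ and that $r$ is defined in (1).

**Theorem 4.1.** *There is a constant $C_*=C_*(d,\tau,\beta,B)$ such that, for all $p,N\ge1$, all $\alpha\in(0,1/4]$ and every model in $\mathcal M_p(d,\tau,\beta,B)$,*

$$\mathbb P\Big(\nu_N<\infty\ \text{ and }\ \max_e|\hat\Delta_e-\Delta_e|>C_*\,r(N,\ell)\Big)\le\alpha .$$

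*Outside this event, whenever $\nu_N<\infty$,*

$$\{e:\Delta_e>2C_*r(N,\ell)\}\subseteq\hat G\subseteq G .$$

For $\Delta\in(0,1]$, write

$$n^*(p,\alpha,\Delta)=\frac{\ell}{\Delta^2}+\frac{\sqrt\ell}{\Delta^{2+D/(2\beta)}} .$$

**Theorem 4.2.** *There is a constant $c_*=c_*(d,\beta)>0$ with the following property. Let $p\ge d+1$, $\alpha\in(0,1/4]$, $\Delta\le c_*$ and $n\le c_*n^*(p,\alpha,\Delta)$. Then every estimator of $G$, or of $G_R$, based on $\mathbf X_1,\dots,\mathbf X_n$ errs with probability greater than $\alpha$ on some model in $\mathcal M_p(d,\tau,\beta,B)$. This model can be taken to be $I^p$-valued, stationary, 1-dependent and faithful, with every edge of weight at least $\Delta$.*

The proofs are in Appendices A.3 and A.4. Theorem 4.1 rests on the following lemma, proved in Appendix A.2.

**Lemma 4.1.** *Let $U$ be a closed frame for $e$. Then*

$$\mathbb P\big(\nu_N<\infty,\ |h(U)-\Delta_e|>C\delta\big)\le(M+12)e^{-L}.$$

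For a trajectory of fixed length $n$, run ARTS with $N=\lfloor n/(6T)\rfloor$, and return the empty graph if $\nu_N>n$. Let $O_n$ be the observable event that each series lies outside $I$ at no more than $n/(4MT)$ of the times $1,\dots,n$.

**Corollary 4.1.** *If every edge has weight at least $\Delta$ and $n\ge C\,n^*(p,\alpha,\Delta)$, then*

$$\mathbb P(\hat G=G,\ \hat G_R=G_R)\ge1-\alpha-\mathbb P(O_n^c).$$

*For $I^p$-valued models with $p\ge d+1$ and $\Delta\le c_*$, the minimax trajectory length is therefore of exact order $n^*(p,\alpha,\Delta)$.*

*Proof.* On $O_n$, each base node spoils at most $n/(4MT)$ windows. Every frame therefore has at least $\lfloor n/T\rfloor-n/(4T)\ge3N$ usable windows, so $\nu_N\le n$. For $C$ large, $2C_*r(N,\ell)<\Delta$. Apply Theorems 4.1 and 4.2. ∎

The corollary also applies to unbounded processes. Let $X_{v,t}$ be a function of at most $d$ parents plus standard Gaussian noise, where these functions are uniformly bounded and uniformly $\beta$-Hölder. Sigmoidal networks with bounded couplings of any size are an example. Choose the interval so wide that each step falls outside it with conditional probability at most $1/(8MT)$. The Azuma–Hoeffding inequality then gives $\mathbb P(O_n^c)\le Cpe^{-cn}$.

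Finally, we return to a fixed process, as in [1].

**Corollary 4.2.** *For each $p$ there is a single sequence of estimators $\hat G_n$, depending only on the data and on $I$, with the following property. Let the model belong to $\mathcal M_p(d,\tau,\beta,B)$ for some unknown $(d,\tau,\beta,B)$, and let all its edges have positive weight. Then $\hat G_n=G$ for all large $n$, almost surely on the event*

$$\mathcal R=\{\mathbf X_{t+1},\dots,\mathbf X_{t+\tau}\in I^p\ \text{ for infinitely many } t\}.$$

*This event has probability one if the process is stationary and every mechanism gives $I$ positive probability at every value of its parents.*

The proof is in Appendix A.5. In particular, the corollary applies, with any interval, to every stationary model whose transition densities are positive, real analytic and depend on all listed parents. This includes every stationary Gaussian autoregression with independent nondegenerate noise, faithful or not.

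## Appendix A. Proofs of the Main Results

### A.1 Two standard tools

The first tool is the Kolmogorov–Tikhomirov entropy bound [19, Theorem 2.7.1]. For $0<\eta\le1$, any set of functions on $I^k$ with $\beta$-Hölder norm at most $B$ contains an $\eta$-net in the sup norm of log-cardinality at most $C(k,\beta,B)\,\eta^{-k/\beta}$.

The second is a form of Freedman's inequality [20].

**Lemma A.1.** *Let $Z_1,\dots,Z_N$ be martingale differences with $|Z_i|\le H$ and conditional variances $v_i$. Let $0<\lambda\le1/H$ and $s>0$. Then $\exp\sum_{i\le k}(\lambda Z_i-\lambda^2v_i)$ is a supermartingale, and each of the following holds with probability at least $1-e^{-s}$.*

*(i) $\sum_{i\le k}Z_i\le\lambda\sum_{i\le k}v_i+s/\lambda$ for all $k\le N$.*

*(ii) $\sum_iZ_i\le2\sigma\sqrt{Ns}+Hs$, if $v_i\le\sigma^2$ for a constant $\sigma$.*

*(iii) $\sum_iY_i\le2N\mu+Hs$, if $Y_1,\dots,Y_N\in[0,H]$ are adapted with conditional means at most $\mu$.*

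*Proof.* The supermartingale property follows from $e^u\le1+u+u^2$ for $|u|\le1$. The maximal inequality gives (i). For (ii), take $\lambda=\min\{1/H,\sqrt{s/(N\sigma^2)}\}$. For (iii), centre the $Y_i$, take $\lambda=1/H$ and use $v_i\le H\mu$. ∎

### A.2 Proof of Lemma 4.1

Both $h(U)$ and $\Delta_e$ lie in $[0,B]$, so we may assume $\delta\le B^{-M}/6$. We have $L\ge1$, and the definition of $\delta$ gives

$$L\le N\delta^2,\qquad \delta^{-D/(2\beta)}\le \frac{N\delta^2}{\sqrt L},\qquad \frac{m^D}{N}\le \frac{CN\delta^4}{L}\le CA\delta^2 . \tag{5}$$

If the trajectory has fewer than $3N$ usable windows for $U$, append artificial ones. Generate each from (2) with fresh noise and with its first $\tau$ vectors equal to $0$. This does not change $h(U)$ on $\{\nu_N<\infty\}$, and Lemma 2.1 holds for the added windows.

Let $\mathcal H_{i-1}$ be the history up to and including the first $\tau$ time points of window $i$. For an artificial window, this history includes the entire real trajectory. Then $(y_i,x_i,z_i)$ is $\mathcal H_i$-measurable, and Lemma 2.1 describes its law given $\mathcal H_{i-1}$.

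**Step 1: the pilot estimates.** Fix $w\in U_x\cup\{o\}$. Since $U$ is closed, $f_w$ belongs to the class covered by $\mathcal G_w$. Choose $g^\circ\in\mathcal G_w$ with $\|g^\circ-f_w\|_\infty\le\sqrt\delta$. There are at most $2^M$ choices of active coordinates, so the entropy bound and (5) give

$$\log|\mathcal G_w|\le C\delta^{-D/(2\beta)}\le CN\delta^2 .$$

Let $g\in\mathcal G_w$ and $u=g-g^\circ$. Let $q_i\in[B^{-M},B^M]$ be the conditional density of $\omega_i$ on its cube. By Lemma 2.1, the $i$-th term of $\Gamma(g^\circ,g)$ has conditional mean

$$\int\Big(u^3(f_w-g^\circ)-\frac{u^4}2\Big)q_i\ \le\ -\frac{B^{-M}}4\|u\|_4^4+64\delta^2 .$$

Here we used $|u|^3\sqrt\delta\le u^4/4+64\delta^2$. The term is bounded by $C$, and its conditional second moment is at most $C\|u\|_6^6\le C\|u\|_4^4$.

Apply Lemma A.1(i) with a small constant $\lambda$ and $s=L+\log|\mathcal G_w|$, and take a union bound over $g$. With probability at least $1-e^{-L}$,

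$$\Gamma(g^\circ,g)\le-cN\|g-g^\circ\|_4^4+CN\delta^2\qquad\text{for all }g\in\mathcal G_w .$$

Since $\Gamma$ is antisymmetric, on this event

$$cN\|\hat f_w-g^\circ\|_4^4-CN\delta^2\le\Gamma(\hat f_w,g^\circ)\le\max_g\Gamma(\hat f_w,g)\le\max_g\Gamma(g^\circ,g)\le CN\delta^2 .$$

Hence, with probability at least $1-Me^{-L}$,

$$\|\hat f_w-f_w\|_4\le C\sqrt\delta\qquad\text{for all }w\in U_x\cup\{o\}. \tag{6}$$

From now on we condition on $\mathcal H_N$ and assume (6).

**Step 2: the target.** Put $\theta=\Pi f_o$. The operator $P_w-E_w$ annihilates functions that do not depend on $x_w$. So only sets $S\subseteq\mathrm{pa}(v)$ contribute in (3).

If $a\notin\mathrm{pa}(v)$, then $\theta=0$. Otherwise every set $S$ with $a\in S\subseteq\mathrm{pa}(v)$ occurs in (3), and summing over them gives

$$\theta=(1-E_a)\,P_y\prod_{w\in\mathrm{pa}(v)}P_w\,f_o .$$

Taylor expansion on each cell gives $\|f_o-P_y\prod_wP_wf_o\|_2\le Cm^{-\beta}$. In both cases,

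$$\big|\|\theta\|_2-\Delta_e\big|\le C\delta . \tag{7}$$

**Step 3: decomposition of the estimators.** For $z\in I^{U_z}$ define

$$\rho_z=\Pi\big[(q/\hat q-1)(\cdot,z)\,(f_o-\hat f_o)\big].$$

All factors of $q$ and $\hat q$ lie in $[1/B,B]$, so $|q/\hat q-1|\le C\sum_w|\hat f_w-f_w|$. By (4), the Cauchy–Schwarz inequality and (6),

$$\|\rho_z\|_\infty\le C,\qquad \int\|\rho_z\|_2^2\,dz\le\|q/\hat q-1\|_4^2\,\|f_o-\hat f_o\|_4^2\le C\delta^2 . \tag{8}$$

The choice of $C_0$ also gives $\|\theta+\rho_z\|_\infty\le C_0$.

Let $\mathcal H^+_{i-1}=\mathcal H_{i-1}\vee\sigma(z_i)$. Lemma 2.1 yields

$$\mathbb E[V_i\mid\mathcal H_{i-1}^+]=\chi_i\,\Pi\big[(q/\hat q)(\cdot,z_i)(f_o-\hat f_o)\big]=\chi_i\big(\theta-\Pi\hat f_o+\rho_{z_i}\big).$$

The functions $\xi_i=V_i-\mathbb E[V_i\mid\mathcal H^+_{i-1}]$ are martingale differences for $(\mathcal H_i^+)$.

The inner product $\langle g,V_i\rangle$ is obtained by replacing $\pi_{y,x}$ with $(\Pi g)(y,x)$ in the definition of $V_i$. Hence (4) and the density bounds give a constant $C_1$ such that, for every bounded $\mathcal H_{i-1}^+$-measurable function $g$,

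$$|\langle g,\xi_i\rangle|\le C_1\|g\|_\infty,\qquad \mathbb E[\langle g,\xi_i\rangle^2\mid\mathcal H^+_{i-1}]\le C_1\|g\|_2^2,\qquad\|\xi_i\|_2^2\le C_1m^D . \tag{9}$$

Given $\mathcal H_{i-1}$, the variable $\chi_i$ has mean at least $B^{-M}$. By (8), the bounded variable $\chi_i\|\rho_{z_i}\|_2^2$ has mean at most $C\delta^2$. Lemma A.1(ii) and (iii) show that, outside an event of probability $4e^{-L}$,

$$N_b\ge N(B^{-M}-3\delta)\ge\tfrac12NB^{-M},\qquad\sum_{i\in J_b}\chi_i\|\rho_{z_i}\|_2^2\le CN\delta^2,\qquad b=1,2 .$$

Put

$$\bar\rho_b=\frac1{N_b}\sum_{i\in J_b}\chi_i\rho_{z_i},\qquad \bar\xi_b=\frac1N\sum_{i\in J_b}\xi_i,\qquad \kappa_b=\frac N{N_b}\in[1,2B^M].$$

By convexity of the norms,

$$\hat\theta_b=\theta+\bar\rho_b+\kappa_b\bar\xi_b,\qquad\|\bar\rho_b\|_2\le C\delta,\qquad\|\theta+\bar\rho_b\|_\infty\le C_0\le A . \tag{10}$$

**Step 4: the effect of clipping.** Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(s)=[s]_A$, and put $\Psi(g)=\int\psi(g)$. For real $s,t$ and $\kappa\ge1$,

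$$\psi(s+t)\le\psi(s)+[s]_At+\frac{t^2}2,\qquad [s]_A^2\le2\psi(s),$$

$$(|s|-A)_+\le\frac{\psi(s)}A,\qquad\psi(\kappa s)\le\kappa^2\psi(s).$$

Let $W_k=N^{-1}\sum_{i\in J_1,\,i\le k}\xi_i$, $\Psi^*=\max_k\Psi(W_k)$ and $Z_i=\langle[W_{i-1}]_A,\xi_i\rangle$. The first inequality and (9) give

$$\Psi(W_k)\le\frac1N\sum_{i\in J_1,\,i\le k}Z_i+\frac{C_1m^D}{2N}.$$

By (9), $|Z_i|\le C_1A$, and the conditional variance of $Z_i$ is at most $2C_1\Psi(W_{i-1})\le2C_1\Psi^*$. Apply Lemma A.1(i) with $\lambda=1/(4C_1A)$. Outside an event of probability $e^{-L}$,

$$\Psi^*\le\frac{\Psi^*}{2A}+\frac{4C_1AL}N+\frac{C_1m^D}{2N}.$$

Since $A\ge1$, (5) now gives $\Psi(\kappa_1\bar\xi_1)\le CA\delta^2$.

Put $\tilde\theta=[\hat\theta_1]_{2A}$. By (10), pointwise,

$$|\tilde\theta-\hat\theta_1|\le(|\kappa_1\bar\xi_1|-A)_+,\qquad|\tilde\theta|\le|\theta+\bar\rho_1|+2\big|[\kappa_1\bar\xi_1]_A\big| .$$

Therefore

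$$\|\tilde\theta-\hat\theta_1\|_1\le C\delta^2,\qquad\|\tilde\theta\|_2\le\|\theta\|_2+C\delta\sqrt A,\qquad\|\tilde\theta\|_\infty\le2A . \tag{11}$$

**Step 5: expansion of the statistic.** By (10),

$$Q=\langle\theta+\bar\rho_1,\theta+\bar\rho_2\rangle+\langle\tilde\theta-\hat\theta_1,\theta+\bar\rho_2\rangle+\kappa_1\langle\bar\xi_1,\theta\rangle+\kappa_2\langle\tilde\theta,\bar\xi_2\rangle+\kappa_1\langle\bar\xi_1,\bar\rho_2\rangle .$$

Write $\mathcal E=\delta\|\theta\|_2+\delta^2$. By (10), the first term differs from $\|\theta\|_2^2$ by at most $C\mathcal E$. By (10) and (11), the second is at most $C\delta^2$ in absolute value.

For the third term, (9) and Lemma A.1(ii) give, outside an event of probability $2e^{-L}$,

$$|\langle\bar\xi_1,\theta\rangle|\le C\big(\|\theta\|_2\sqrt{L/N}+L/N\big)\le C\mathcal E .$$

For the fourth term, condition on $\mathcal H_{2N}$, which fixes $\tilde\theta$. Use the same lemma, (11) and the identity $AL/N=C_0\delta^2$. Outside an event of probability $2e^{-L}$,

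$$|\langle\tilde\theta,\bar\xi_2\rangle|\le C\big(\|\tilde\theta\|_2\sqrt{L/N}+AL/N\big)\le C\mathcal E .$$

The fifth term needs a separate argument, because without mixing $\bar\rho_2$ can depend strongly on $\bar\xi_1$. Put $\Phi(z)=|\langle\bar\xi_1,\rho_z\rangle|$, which is at most $C$ by (8) and (9). For each fixed $z$, the supermartingale of Lemma A.1, used with both signs, gives

$$\mathbb E\exp\big\{cN\big(\Phi(z)-C\|\rho_z\|_2^2\big)\big\}\le2 .$$

By Jensen's inequality and Fubini's theorem, the same bound holds when the exponent is integrated over $z$. Markov's inequality and (8) then give $\int\Phi\,dz\le C\delta^2$ outside an event of probability $2e^{-L}$.

Given $\mathcal H_{2N}$, the function $\Phi$ is fixed. For $i\in J_2$, Lemma 2.1 gives $\mathbb E[\chi_i\Phi(z_i)\mid\mathcal H_{i-1}]\le B^M\int\Phi\,dz$. By Lemma A.1(iii), outside a further event of probability $e^{-L}$,

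$$|\langle\bar\xi_1,\bar\rho_2\rangle|\le\frac1{N_2}\sum_{i\in J_2}\chi_i\Phi(z_i)\le C\delta^2 .$$

**Step 6: conclusion.** The exceptional events have total probability at most $(M+12)e^{-L}$. Outside them,

$$\big|Q-\|\theta\|_2^2\big|\le C\big(\delta\|\theta\|_2+\delta^2\big).$$

If $\|\theta\|_2\ge\delta$, dividing by $\sqrt{Q\vee0}+\|\theta\|_2$ gives $|\sqrt{Q\vee0}-\|\theta\|_2|\le C\delta$. If $\|\theta\|_2<\delta$, then $\sqrt{Q\vee0}\le C\delta$ and the same bound holds. Now apply (7). Truncation at $B$ cannot increase the error, since $\Delta_e\le B$. ∎

### A.3 Proof of Theorem 4.1

There are at most $M(p+1)^M$ pairs $(e,U)$. By Lemma 4.1 and the choice of $L$, the following holds outside an event of probability $\alpha$: if $\nu_N<\infty$, then $|h(U)-\Delta_e|\le C\delta$ for every $e$ and every closed frame $U$ for $e$. Theorem 2.1 then gives $\max_e|\hat\Delta_e-\Delta_e|\le C\delta$.

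Since $L\le C\ell$, we have $\delta\le Cr(N,\ell)$. This proves the first assertion. The inclusions follow from the definition of $\hat G$. ∎

### A.4 Proof of Theorem 4.2

**The models.** Under $\mathbb P_0$, let all $X_{v,t}$ be independent and uniform on $I$, so that the graph is empty.

Fix a smooth function $\phi$ supported in $[1/4,3/4]$, with $\int\phi=0$ and $\int\phi^2=1$. In this proof, put $m=\lfloor(c_1/\Delta)^{1/\beta}\rfloor$ and $K=m^D$. For signs $\sigma_k$, $k\in\{0,\dots,m-1\}^D$, define

$$g_\sigma(s)=2\Delta\sum_k\sigma_k\prod_{j=1}^D\phi(ms_j-k_j),\qquad s\in I^D .$$

Take $c_*\le c_1$, so that $m\ge1$. The Hölder norm of $g_\sigma$ is at most $C(d,\beta)\Delta m^\beta$, and we choose $c_1=c_1(d,\beta)$ to make this at most $1/4$. The function $g_\sigma$ integrates to zero in each coordinate, and

$$\langle g_\sigma,g_{\sigma'}\rangle=\frac{4\Delta^2}K\sum_k\sigma_k\sigma'_k .$$

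For $v>d$ and small $\eta\ge0$, define a stationary model $\mathbb P_{v,\sigma,\eta}$. All series other than $v$ consist of independent uniform variables. The variable $X_{v,t}$ has parents $X_{1,t-1},\dots,X_{d,t-1}$ and density

$$f_v(y\mid x)=1+g_\sigma(y,x)+\eta\,\big(y-\tfrac12\big)\sum_{j=1}^d\big(x_j-\tfrac12\big).$$

This model is 1-dependent and belongs to $\mathcal M_p(d,\tau,\beta,2)$. Each of its edges has weight at least $2\Delta-\eta\ge\Delta$.

**Faithfulness for $\eta>0$.** The graph over all times is a disjoint union of isolated nodes and stars, each with $d$ leaves pointing to a centre. Different components are independent. It therefore suffices to show that two nodes of one star that are d-connected given other nodes of that star are conditionally dependent.

In every such case, the nodes involved are the centre $y$ and a nonempty set $S$ of leaves. Their joint density is continuous and positive, and near the origin it equals

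$$\varpi=1+\eta\big(y-\tfrac12\big)\sum_{j\in S}\big(x_j-\tfrac12\big).$$

If two of these variables were independent given the rest, the corresponding mixed derivative of $\log\varpi$ would vanish. But near the origin,

$$\partial_y\partial_{x_j}\log\varpi=\frac{\eta}{\varpi^2}\ne0,\qquad\partial_{x_i}\partial_{x_j}\log\varpi=-\frac{\eta^2(y-\frac12)^2}{\varpi^2}\ne0 .$$

So the model is faithful. The model $\mathbb P_0$ is faithful as well.

**The second moment.** For $\eta=0$, the likelihood ratio of the first $n$ observations with respect to $\mathbb P_0$ is

$$\Lambda_{v,\sigma}=\prod_{t=2}^n\big(1+g_\sigma(X_{v,t},X_{1,t-1},\dots,X_{d,t-1})\big).$$

For $v\ne v'$, integrating out series $v$ shows that $\mathbb E_0\Lambda_{v,\sigma}\Lambda_{v',\sigma'}=1$. For $v=v'$, this expectation equals $(1+\langle g_\sigma,g_{\sigma'}\rangle)^{n-1}$. Its average over independent uniform signs is at most

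$$\cosh(4n\Delta^2/K)^K\le\exp\min\{4n\Delta^2,\ 8n^2\Delta^4/K\}. \tag{12}$$

The assumption on $n$ implies that $n\le2c_*\ell\Delta^{-2}$ or $n\le2c_*\sqrt\ell\,\Delta^{-2-D/(2\beta)}$. Also $K\ge2^{-D}(c_1/\Delta)^{D/\beta}$. For $c_*$ small, the minimum in (12) is therefore at most $\ell/(16D)$.

Let $\bar\Lambda$ be the average of $\Lambda_{v,\sigma}$ over $v>d$ and $\sigma$. By convexity of the exponential and the bound $p/(p-d)\le D$,

$$\mathrm{Var}_0\bar\Lambda\le\frac{e^{\ell/(16D)}-1}{p-d}\le\frac{e^\ell}{16D(p-d)}\le\frac1{16\alpha}.$$

Suppose that an estimator satisfies $\mathbb P_0(\hat G\ne\emptyset)\le\alpha$, since otherwise there is nothing to prove. By the Cauchy–Schwarz inequality,

$$\mathbb E_0\big[\bar\Lambda\,\mathbf 1\{\hat G\ne\emptyset\}\big]\le\alpha+\sqrt{\alpha\,\mathrm{Var}_0\bar\Lambda}\le\tfrac12 .$$

Hence $\mathbb P_{v,\sigma,0}(\hat G=\emptyset)\ge1/2$ for some $(v,\sigma)$. The law of $n$ observations is continuous in $\eta$ in total variation. So $\mathbb P_{v,\sigma,\eta}(\hat G=\emptyset)>1/4\ge\alpha$ for small $\eta>0$. The same argument applies to the rolled graph. ∎

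If the Hölder condition is dropped, we may keep a small $\Delta$ fixed and let $m\to\infty$. The bound (12) then tends to one for every $n$. Thus no trajectory length suffices, even with densities between $1/2$ and $2$.

### A.5 Proof of Corollary 4.2

For $k\ge2$, run ARTS with parameters $(d,\tau,\beta,B)=(k,k,1/k,k)$ and $\alpha=2^{-k}$. Choose the block size so large that the error bound of Theorem 4.1 is at most $1/k$. Let $\nu^{(k)}$ be the time at which this run stops, and let $\hat\Delta^{(k)}_e$ be its estimates. Let $k(n)$ be the largest $k\le n$ with $\nu^{(k)}\le n$, and put

$$\hat G_n=\{e:\hat\Delta_e^{(k(n))}>1/k(n)\}.$$

If there is no such $k$, put $\hat G_n=\emptyset$.

The model belongs to $\mathcal M_p(k,k,1/k,k)$ for all large $k$, with the same weights. By Theorem 4.1 and the Borel–Cantelli lemma, almost surely $\max_e|\hat\Delta^{(k)}_e-\Delta_e|\le1/k$ for all large $k$ with $\nu^{(k)}<\infty$.

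After $\tau$ consecutive values in $I^p$, the process stays in $I^p$ for $s$ further steps with conditional probability at least $B^{-ps}$. By the conditional Borel–Cantelli lemma, almost surely on $\mathcal R$ there are infinitely many stretches in $I^p$ of every length. Hence every $\nu^{(k)}$ is finite, and $k(n)\to\infty$. Once $k(n)$ is large enough that the error bound holds and $2/k(n)$ is below the smallest edge weight, $\hat G_n=G$.

For the last assertion, let $Y_j$ be the conditional probability, given the history up to time $j\tau$, that the next $\tau$ vectors lie in $I^p$. The sequence $(Y_j)_{j\ge1}$ is stationary and positive. For every $\eta>0$, Fatou's lemma gives $\mathbb P(Y_j\to0)\le\mathbb P(Y_1<\eta)$, so $\mathbb P(Y_j\to0)=0$. Thus $\sum_jY_j=\infty$ almost surely, and the conditional Borel–Cantelli lemma gives $\mathbb P(\mathcal R)=1$. ∎
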